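# A Short Convergence Proof for Bilevel Optimization over Saddle Points of Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel optimization over a regularized zero-sum Markov game, an upper-level (UL) learner chooses rewards and is evaluated at the equilibrium of the lower-level (LL) game. Zheng, King and Lu (2026) showed that their stochastic penalty method PANDA finds an $\epsilon$-stationary point with $\tilde{\mathcal O}(\epsilon^{-1})$ iterations and $\tilde{\mathcal O}(\epsilon^{-3})$ samples. We give a short, self-contained proof of their convergence theorem. The main observation is that, to first order, adding the UL objective to the Nikaido–Isoda function only translates that function. A bounded potential built from the translate controls both the inner loop and the hypergradient error. Minimizers of the penalized problem never enter the argument, and each inner loop is analyzed in isolation. The proof does not use the original Polyak–Łojasiewicz assumption on the penalized objective, or either of the original Hessian assumptions.

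**Table 1.** Two proofs of the same bound for the same algorithm. PŁ stands for Polyak–Łojasiewicz.

| | Zheng et al. (2026) | This paper |
|---|---|---|
| PŁ condition on the penalized objective | Assumed | Not needed |
| Lipschitz Hessians of the UL and LL objectives | Assumed | Not assumed |
| Sensitivity theory of the penalized problem | From Chen et al. (2024) | Not needed |
| Tracking of solutions across outer iterations | Needed | Not needed |
| Policy-gradient formula and single-policy PŁ inequality | From Mei et al. (2020) | Proved |
| Number of lemmas proved | 25 | 6 |

## 1 Introduction

Bilevel reinforcement learning (BRL) asks how to choose the parameters of an environment so that the behavior learned in it serves a second objective. In incentive design with competing agents, that behavior is the saddle point of a min–max zero-sum Markov game. Zheng, King and Lu (2026), cited below as ZKL, abbreviate this problem as BOSMG. Their algorithm, penalty-augmented Nikaido–Isoda descent–ascent (PANDA), uses sampled gradients only.

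The known analysis of PANDA is long. It derives Lipschitz estimates for best responses and their Jacobians, imports a sensitivity theory for the penalized problem, and follows the minimizers of that problem as the UL variable moves. The final guarantee, however, concerns only the original objective. We therefore ask:

> *Can PANDA be analyzed without studying the solutions of its penalized problem?*

### 1.1 Related Works

**Bilevel Optimization.** The implicit hypergradient formula is standard (Ghadimi and Wang, 2018). Kwon et al. (2023) compare it with a penalized gradient by Taylor expansion, and Chen et al. (2025) interpret the comparison as a finite difference. For nonconvex LL problems, Kwon et al. (2024) and Chen et al. (2024) impose PŁ-type conditions on the penalized objective. Remark 4.2 of the latter notes that a PŁ lower level with a unique nondegenerate minimizer is an alternative hypothesis. In the strongly convex case, Chen et al. (2026) use the difference between the penalized gradient and a shifted LL gradient to track the separation of two iterates. Our Lemma 3 estimates the same kind of difference, at a fixed shift that appears only in the analysis.

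**Bilevel Reinforcement Learning.** For a single LL policy, Saxena et al. (2026) and Gaur et al. (2026) avoid the penalized PŁ condition by designing other algorithms. The second work maintains two policies that differ by a small correction. Our Lemma B.1 is known material: it combines the performance-difference argument of Kakade and Langford (2002) with the entropy-regularized estimates of Mei et al. (2020).

**Min–Max Zero-Sum Markov Games.** Equilibrium existence goes back to Shapley (1953); see Zeng et al. (2022) for entropy regularization. We obtain it from Brouwer's theorem, as is customary for logit equilibria (McKelvey and Palfrey, 1995). Potentials that add a best-response error to a primal gap were used for alternating descent–ascent by Yang et al. (2020), and also by ZKL.

**Bilevel Optimization with Min–Max Structured Games at LL.** Shen et al. (2025) proposed penalizing the Nikaido–Isoda (NI) function in this setting. PANDA, its convergence rate, and the PŁ inequality for the NI function that we reprove below are due to ZKL. We know of no other proof of their theorem.

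### 1.2 Main Contributions of This Work

We prove the main theorem of ZKL for the unchanged algorithm and under fewer assumptions. Beyond elementary calculus and probability, we use only Brouwer's theorem, the implicit function theorem and Pinsker's inequality. There are three simplifications.

- **A translated potential.** One identity (Lemma 3) describes both the policy update and the UL update through a translate of the NI function. It replaces the sensitivity theory of the penalized problem.
- **Regularity by compactness.** The game depends on the UL variable only through a reward table in a compact box. This replaces the explicit Lipschitz calculations.
- **No drift analysis.** The potential is bounded, so $\mathcal O(\log\lambda)$ inner steps suffice however far the UL variable has moved.

## 2 Bilevel Optimization over Saddle Points of Zero-Sum Markov Games

### 2.1 Regularized Min–Max Zero-Sum Markov Games at LL

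The game has finite state and action sets $\mathcal S,\mathcal A,\mathcal B$, a transition kernel $\mathcal P$, a discount $\gamma\in(0,1)$, and an initial distribution with $\rho(s)\ge\delta_\rho>0$. The players use tabular softmax policies $\pi_\phi,\pi_\psi$. We write $\theta=(\phi,\psi)$ and $\pi_\theta=(\pi_\phi,\pi_\psi)$, and let $\pi_{\min}(\theta)$ be the smallest entry of $\pi_\theta$. Norms of vectors are Euclidean.

Fix $\tau_\phi,\tau_\psi>0$ and put $\tau=\min\{\tau_\phi,\tau_\psi\}$. For a reward table $r\in\mathbb R^{\mathcal S\times\mathcal A\times\mathcal B}$, the player $\phi$ minimizes and the player $\psi$ maximizes

$$
J(r,\theta)=\mathbb E\sum_{n\ge0}\gamma^n\hat r_n,\qquad
\hat r_n=r(s_n,a_n,b_n)+\tau_\phi\log\pi_\phi(a_n|s_n)-\tau_\psi\log\pi_\psi(b_n|s_n).
$$

The NI function (Nikaidô and Isoda, 1955) is

$$
g(r,\theta)=\max_{\psi'}J(r,\phi,\psi')-\min_{\phi'}J(r,\phi',\psi)\ \ge 0 .
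$$

Its zeros are the saddle points. Let $\Theta$ be the subspace of *centered* parameters, in which each player's logits sum to zero at every state.

**Proposition 1.** *For every $r$ there is exactly one saddle point $\theta^*(r)\in\Theta$, and*

$$
g(r,\theta)\ge\tfrac12\tau\delta_\rho\|\pi_\theta-\pi_{\theta^*(r)}\|^2\qquad\text{for all }\theta. \tag{1}
$$

The UL variable $x\in\mathbb R^{d_x}$ selects a table $r_x$. We write $J(x,\theta)$, $g(x,\theta)$ and $\theta^*(x)$ for the values at $r=r_x$. As in ZKL, the UL objective $f(x,\theta)$ depends on $\theta$ through $\pi_\theta$. The problem is to minimize

$$
F(x)=f(x,\theta^*(x)).
$$

Orthogonal projection onto $\Theta$ preserves policies and exact gradients, and it cannot enlarge a gradient-estimation error. We therefore identify all parameters and iterates with their projections.

### 2.2 Penalty-Based Reformulation of BOSMG

For $\lambda>0$ the penalized objective is $f+\lambda g$. PANDA replaces the best responses in $g$ by auxiliary parameters $\tilde\theta=(\tilde\phi,\tilde\psi)$, which gives

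$$
\tilde g(x,\theta,\tilde\theta)=J(x,\phi,\tilde\psi)-J(x,\tilde\phi,\psi).
$$

The error of this replacement is the sum of two nonnegative gaps:

$$
D=g-\tilde g=\Big[J(x,\tilde\phi,\psi)-\min_{\phi'}J(x,\phi',\psi)\Big]+\Big[\max_{\psi'}J(x,\phi,\psi')-J(x,\phi,\tilde\psi)\Big]. \tag{2}
$$

### 2.3 Policy Gradient Methods for BOSMG

The symbol $\hat\nabla$ denotes an estimate from fresh samples. For $f$ it is an average of $B$ independent stochastic gradients. For $\nabla_xJ$ and $\nabla_\phi J$ it is the average, over $B_J$ independent trajectories of length $H\ge1$, of

$$
\sum_{n<H}\gamma^n\nabla_xr_x(s_n,a_n,b_n)
\qquad\text{and}\qquad
\sum_{0\le i\le n<H}\gamma^n\,\hat r_n\,\nabla_\phi\log\pi_\phi(a_i|s_i), \tag{3}
$$

respectively. The estimate of $\nabla_\psi J$ uses the score of $\pi_\psi$ instead. These are the Monte Carlo estimators of ZKL.

**Algorithm 1 (PANDA, from ZKL).** Start from $x_0$ and $\theta=\tilde\theta=(\phi_0,\psi_0)$. For $t=0,\dots,T-1$, repeat Steps 1–2 $K$ times and then perform Step 3.

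1. *Best-response step:* $\tilde\phi\leftarrow\tilde\phi-\eta_\phi\hat\nabla_\phi J(x_t,\tilde\phi,\psi)$ and $\tilde\psi\leftarrow\tilde\psi+\eta_\psi\hat\nabla_\psi J(x_t,\phi,\tilde\psi)$.
2. *Penalty step:* $\theta\leftarrow\theta-\eta_\theta\hat\nabla_\theta(\lambda^{-1}f+\tilde g)(x_t,\theta,\tilde\theta)$.
3. *Hypergradient step:* $x_{t+1}=x_t-\eta_x\ell_t$, where $\ell_t=\hat\nabla_x(f+\lambda\tilde g)(x_t,\theta,\tilde\theta)$.

## 3 Theoretical Analysis of PANDA

A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

**Assumption 1.** Every entry of $r_x$ is bounded in absolute value by $B_r$, and is $C_r$-Lipschitz and $L_r$-smooth in $x$. For some $\delta_\pi>0$, all iterates satisfy $\pi_{\min}(\theta),\pi_{\min}(\tilde\theta)\ge\delta_\pi$ almost surely.

**Assumption 2.** The function $f$ is $C_f$-Lipschitz and $L_f$-smooth in $(x,\theta)$.

**Assumption 3.** A stochastic gradient of $f$ is unbiased and has variance at most $\sigma_f^2$.

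**Remark 1.** These conditions are contained in Assumptions 1–3 of ZKL. Their bound $\delta_\pi$ is stated without specifying a set of parameters, and we need it only along the run. We omit their conditions on $J$, on the Hessian of $f$, and on the PŁ property of $\lambda^{-1}f+g$.

Throughout, we put

$$
\nu=(1-\gamma)\tau\delta_\rho^2,\qquad \mu=\nu\delta_\pi^2/|\mathcal S|,
$$

so that $\mu$ is the constant $\mu_g$ of ZKL. The letter $C$ denotes constants that may depend on the problem, on $\delta_\pi$ and on the inner step sizes. They never depend on $x,\lambda,T,K,H,B,B_J$ or $\sigma_f$.

### 3.1 Properties in BOSMG

**Properties of the NI function.**

**Lemma 1.** *The functions $J$ and $g$ are $C^\infty$ in $(r,\theta)$. They and each of their derivatives are bounded on $\mathcal R\times\Theta$, where $\mathcal R=[-B_r,B_r]^{\mathcal S\times\mathcal A\times\mathcal B}$. Moreover,*

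$$
\tfrac12\|\nabla_\theta g(r,\theta)\|^2\ge\nu\,\pi_{\min}(\theta)^2\,g(r,\theta). \tag{4}
$$

For functions of $(x,\theta)$, write $\nabla=(\nabla_x,\nabla_\theta)$ and let $\partial$ denote a Jacobian. By Lemma 1, Assumption 1 and the chain rule, $J$ and $g$ are bounded and have bounded Lipschitz gradients in $(x,\theta)$. In addition, $\partial_\theta\nabla g$ is Lipschitz in $\theta$, uniformly in $x$. Let $L_J$ be a smoothness constant of $J$ in each of $\phi$ and $\psi$. Let $L\ge\max\{L_J,\mu\}$ be a smoothness constant of $g$ in $\theta$.

**Properties of the hypergradient.** The next two lemmas use Assumptions 1 and 2.

**Lemma 2.** *The function $F$ is Lipschitz and $L_F$-smooth for some $L_F$, and $\inf_x\pi_{\min}(\theta^*(x))>0$. There is a bounded map $x\mapsto v(x)\in\Theta$ such that*

$$
\nabla f(x,\theta^*(x))+\partial_\theta\nabla g(x,\theta^*(x))\,v(x)=(\nabla F(x),\,0). \tag{5}
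$$

Adding a linear function to a positive definite quadratic translates it, up to a constant. The following lemma is the corresponding statement for $f+\lambda g$.

**Lemma 3 (Translation).** *Let $\lambda\ge3\sup_x\|v(x)\|$ and $\pi_{\min}(\theta)\ge\delta_\pi$, and put $\bar\theta=\theta-v(x)/\lambda$. Then $\pi_{\min}(\bar\theta)\ge\delta_\pi/2$ and*

$$
\nabla(f+\lambda g)(x,\theta)=(\nabla F(x),\,0)+\lambda(\nabla g)(x,\bar\theta)+w,
\qquad
\|w\|^2\le C_1\big(g(x,\bar\theta)+\lambda^{-2}\big), \tag{6}
$$

*where $C_1$ depends only on the problem and on $\delta_\pi$.*

Here $(\nabla g)(x,\bar\theta)$ is the gradient of $g$ evaluated at $(x,\bar\theta)$. The map $v$ is never differentiated.

### 3.2 Convergence Results of PANDA

**Theorem 1.** *Let Assumptions 1–3 hold, let $\lambda>0$, and put $\eta=\min\{\eta_\phi,\eta_\psi\}$. Suppose that the step sizes are positive and that*

$$
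\eta_x\le\frac1{L_F},\qquad
\eta_\phi,\eta_\psi\le\min\Big\{\frac1{L_J},\frac1{\mu+1}\Big\},\qquad
\eta_\theta\le\frac{\mu\eta}{36L},\qquad
K\ge\frac{64\log\lambda}{\mu\eta_\theta}. \tag{7}
$$

*Then, with $\Delta_F=\mathbb E[F(x_0)-F(x_T)]$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|^2
\le\frac{2\Delta_F}{\eta_xT}+C\Big(\frac{\sigma_f^2}{B}+\frac1{\lambda^2}+\lambda^2\gamma^{2H}H^2+\frac{\lambda^2}{B_J}\Big).
$$

Substitution gives the complexity bounds.

**Corollary 1.** *Suppose also that $\Delta_F\le C$, as holds when $F$ is bounded below. Take $T,B\asymp\epsilon^{-1}$, $\lambda\asymp\epsilon^{-1/2}$ and $B_J\asymp\epsilon^{-2}$, and let $K,H$ be sufficiently large multiples of $\log\epsilon^{-1}$. Then the bound in Theorem 1 is $\mathcal O(\epsilon)$, and PANDA uses $\mathcal O(TK(B+HB_J))=\tilde{\mathcal O}(\epsilon^{-3})$ samples.*

**Remark 2.** Theorem 1 contains Theorem 1 of ZKL. The five error terms are the same, $K=\mathcal O(\log\lambda)$ suffices, and their ranges of $\lambda,\eta_x,\eta_\phi,\eta_\psi$ are all allowed. They prescribe $\eta_\theta\asymp\kappa^{-5}$, where their condition number satisfies $\kappa\ge L/\mu$ for the smallest admissible $L$. The implied constant there must be small in proportion to $\eta$, since their proof obtains this order from a bound of order $\mu\eta\kappa^{-4}$. Condition (7) allows every $\eta_\theta\le\eta/(36\kappa)$, and hence $\eta_\theta=a\kappa^{-5}$ for every $0<a\le\eta\kappa^4/36$.

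## 4 Concluding Remarks

Up to a small error, the inner loop of PANDA descends on a translate of the NI function, so the geometry of the game alone yields convergence. As in ZKL, the theorem concerns tabular softmax policies, leaves the problem-dependent constants unspecified, and assumes a lower bound on the action probabilities. We do not address the removal of that lower bound.

## Appendix A. Preliminaries

**Inexact descent.** If $\Phi$ is $\Lambda$-smooth on a Euclidean space and $0<h\le1/\Lambda$, then

$$
\Phi(z-hu)\le\Phi(z)-h\langle\nabla\Phi(z),u\rangle+\tfrac h2\|u\|^2
=\Phi(z)-\tfrac h2\|\nabla\Phi(z)\|^2+\tfrac h2\|u-\nabla\Phi(z)\|^2. \tag{A.1}
$$

If also $\Phi\ge0$, the choice $u=\nabla\Phi(z)$, $h=1/\Lambda$ gives

$$
\|\nabla\Phi\|^2\le2\Lambda\Phi. \tag{A.2}
$$

**Logits and policies.** A centered $\theta$ is the orthogonal projection of $\log\pi_\theta$ onto $\Theta$. Hence, for centered parameters of one or both players,

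$$
\|\theta-\theta'\|\le\|\log\pi_\theta-\log\pi_{\theta'}\|\le\frac{\|\pi_\theta-\pi_{\theta'}\|}{\min\{\pi_{\min}(\theta),\pi_{\min}(\theta')\}}. \tag{A.3}
$$

**Implicit functions.** Let $\Phi(m,z)$ be $C^\infty$ near $(m_0,z_0)$. Suppose that it has *quadratic growth*: $\Phi(m_0,z)-\Phi(m_0,z_0)\ge a\|z-z_0\|^2$ near $z_0$, for some $a>0$. Then $z_0$ is a critical point of $\Phi(m_0,\cdot)$ with positive definite Hessian. The implicit function theorem gives a $C^\infty$ branch $z(m)$ of critical points for $m$ near $m_0$, with $z(m_0)=z_0$.

## Appendix B. Proofs in Section 2

### B.1 Useful Properties of Single-Policy MDPs

Consider a Markov decision process (MDP) $m=(c,P)$ on $\mathcal S$ with costs $c$, kernel $P$, discount $\gamma$ and initial distribution $\rho$. For a temperature $\beta\ge\tau$ and a softmax policy $\pi=\pi_\phi$, put

$$
j(\phi)=\mathbb E\sum_{n\ge0}\gamma^n\big(c(s_n,a_n)+\beta\log\pi(a_n|s_n)\big).
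$$

Let $V(s)$ be the same expectation started at $s$, and define

$$
Q=c+\gamma PV,\qquad A(s,a)=Q(s,a)+\beta\log\pi(a|s)-V(s),\qquad d(s)=\sum_{n\ge0}\gamma^n\Pr(s_n=s).
$$

A subscript $s$ selects the row of state $s$. We have $\delta_\rho\le d(s)\le(1-\gamma)^{-1}$, and the Bellman equation for $V$ reads $\langle\pi_s,A_s\rangle=0$.

**Lemma B.1.**

1. $\partial j/\partial\phi(s,a)=d(s)\,\pi(a|s)\,A(s,a)$.
2. $\frac12\|\nabla j(\phi)\|^2\ge\nu\,\pi_{\min}(\phi)^2\,(j(\phi)-\inf j)$.
3. *If $\phi$ is critical, then $j(\phi')-j(\phi)\ge\frac12\tau\delta_\rho\|\pi_{\phi'}-\pi_\phi\|^2$ for all $\phi'$.*
4. *The map $\phi\mapsto-Q/\beta$ has a fixed point, and every fixed point is critical.*

*Proof.* Primes refer to $\phi'$. Telescoping $\gamma^nV(s_n)$ along a trajectory of $\pi'$ gives

$$
j(\phi')-j(\phi)=\sum_sd'(s)\Big[\langle\pi'_s-\pi_s,A_s\rangle+\beta\,\mathrm{KL}(\pi'_s\|\pi_s)\Big]. \tag{B.1}
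$$

Differentiate in $\phi'$ at $\phi'=\phi$. There the bracket and the derivative of the KL term vanish, and item 1 follows from $\langle\pi_s,A_s\rangle=0$.

Pinsker's inequality gives $\mathrm{KL}(\pi'_s\|\pi_s)\ge\frac12\|\pi'_s-\pi_s\|^2$. Completing the square, the bracket is at least $-\|A_s\|^2/(2\tau)$. Hence $j(\phi)-\inf j\le\|A\|^2/(2\tau(1-\gamma))$. Item 1 gives $\|\nabla j\|\ge\delta_\rho\pi_{\min}(\phi)\|A\|$, which proves item 2.

At a critical point $A=0$, so (B.1) and Pinsker's inequality give item 3.

The map in item 4 is continuous, and it is bounded because entropy is bounded. Brouwer's theorem on a large ball gives a fixed point. At any fixed point $A(s,a)$ does not depend on $a$, so $\langle\pi_s,A_s\rangle=0$ forces $A=0$. ∎

### B.2 Proof of Proposition 1

For fixed $r$ and $\psi$, the function $J(r,\cdot,\psi)$ has the form $j$, with $\beta=\tau_\phi$ and

$$
c(s,a)=\sum_b\pi_\psi(b|s)\big(r(s,a,b)-\tau_\psi\log\pi_\psi(b|s)\big),\qquad
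P(\cdot|s,a)=\sum_b\pi_\psi(b|s)\,\mathcal P(\cdot|s,a,b). \tag{B.2}
$$

The same holds for $-J(r,\phi,\cdot)$, with the players exchanged and $r$ negated. In particular, best responses exist by Lemma B.1.

Apply the map of Lemma B.1(4) for both players simultaneously. This is again a bounded continuous map, so it has a fixed point. Let $\theta^*=(\phi^*,\psi^*)$ be its centering. Each player is then at a critical point against the other. By Lemma B.1(3), $\theta^*$ is a saddle point and

$$
g(r,\theta)\ge\big[J(r,\phi,\psi^*)-J(r,\theta^*)\big]+\big[J(r,\theta^*)-J(r,\phi^*,\psi)\big]\ge\tfrac12\tau\delta_\rho\|\pi_\theta-\pi_{\theta^*}\|^2 .
$$

This is (1), and it implies uniqueness in $\Theta$. ∎

## Appendix C. Proofs in Section 3

### C.1 Useful Properties of Min–Max Zero-Sum Markov Games

**Proof of Lemma 1.** Let $y(\theta)$ be the bounded vector that lists $\pi$ and $\pi\log\pi$ for all entries $\pi$ of $\pi_\theta$. Within one softmax row, differentiation in the $k$-th logit gives

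$$
\partial_k\pi_a=\pi_a(\mathbf 1_{a=k}-\pi_k),\qquad
\partial_k(\pi_a\log\pi_a)=(\pi_a+\pi_a\log\pi_a)(\mathbf 1_{a=k}-\pi_k).
$$

Thus every derivative of $y$ is a polynomial in $y$, and is bounded.

We have $J=\rho^\top(I-\gamma P_\theta)^{-1}c_\theta$, where the state transition matrix $P_\theta$ and the expected one-step payoff $c_\theta$ are polynomials in $(r,y)$. The inverse has $\ell_\infty$ operator norm at most $(1-\gamma)^{-1}$. This proves the regularity of $J$.

For $g$, regard $j$ as a function of the MDP $m$ and the centered logits. The same matrix formula extends it to a $C^\infty$ function near any such pair. By Lemma B.1(3) and (A.3), $j$ has quadratic growth at its minimizer. So near each MDP there is a $C^\infty$ branch of critical points, and these are minimizers whenever $m$ is an MDP. Hence $\min j$ agrees locally with a $C^\infty$ function of $m$.

The MDPs whose costs obey a given bound form a compact set. Finitely many of these local functions, restricted to compact neighborhoods, therefore cover it. The MDP (B.2) is a polynomial in $(r,y)$, so the chain rule gives the asserted regularity of $\min_\phi J$. The maximum is symmetric.

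For (4), suppress $r$, and let $\phi'$ and $\psi'$ be best responses to $\psi$ and $\phi$. The nonnegative function $g-\tilde g(\cdot,(\phi',\psi'))$ vanishes at $\theta$, so its gradient vanishes there too. Lemma B.1(2) now gives

$$
\begin{aligned}
\tfrac12\|\nabla_\theta g(\theta)\|^2&=\tfrac12\|\nabla_\phi J(\phi,\psi')\|^2+\tfrac12\|\nabla_\psi J(\phi',\psi)\|^2\\
&\ge\nu\,\pi_{\min}(\theta)^2\Big(\big[J(\phi,\psi')-J(\phi',\psi')\big]+\big[J(\phi',\psi')-J(\phi',\psi)\big]\Big).
\end{aligned}
$$

The two brackets sum to $g(\theta)$. ∎

**Proof of Lemma 2.** By (1) and (A.3), $g(r,\cdot)$ has quadratic growth at $\theta^*(r)$. Its Hessian $M$ there is thus invertible on $\Theta$. By (4), it has no other critical point in $\Theta$. The branch given by the implicit function theorem is therefore $\theta^*$, so $\theta^*$ is $C^\infty$ in $r$.

On the compact convex box $\mathcal R$, the map $\theta^*$, its first two derivatives and $M^{-1}$ are bounded. Hence $\pi_{\min}(\theta^*)$ is bounded away from zero, and $x\mapsto\theta^*(r_x)$ has a bounded Lipschitz Jacobian. With Assumption 2, this gives the claims about $F$.

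Set $v=-M^{-1}\nabla_\theta f$, with all derivatives taken at $(x,\theta^*(x))$. This vector is bounded and satisfies the $\theta$-component of (5). Differentiating $\nabla_\theta g(x,\theta^*(x))=0$ gives $\partial_x\theta^*=-M^{-1}\partial_x\nabla_\theta g$. Therefore

$$
\nabla F=\nabla_xf+(\partial_x\theta^*)^\top\nabla_\theta f=\nabla_xf+(\partial_\theta\nabla_xg)\,v,
$$

which is the $x$-component. ∎

**Proof of Lemma 3.** Each logit moves by at most $1/3$, so each probability is multiplied by at least $e^{-2/3}>1/2$. Suppress $x$. By (5) and the fundamental theorem of calculus,

$$
w=\nabla f(\theta)-\nabla f(\theta^*)+\int_0^1\big[\partial_\theta\nabla g(\bar\theta+sv/\lambda)-\partial_\theta\nabla g(\theta^*)\big]v\,ds .
$$

The maps $\nabla f$ and $\partial_\theta\nabla g$ are Lipschitz in $\theta$, and $v$ is bounded. Hence $\|w\|\le C(\|\bar\theta-\theta^*\|+\lambda^{-1})$. Both $\pi_{\min}(\bar\theta)$ and $\pi_{\min}(\theta^*)$ are bounded away from zero, so (A.3) and (1) give $\|\bar\theta-\theta^*\|^2\le Cg(\bar\theta)$. ∎

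### C.2 Proof of Theorem 1

Put

$$
\mathcal E=\gamma^{2H}H^2+\frac1{B_J}+\frac{\sigma_f^2}{\lambda^2B},\qquad
\lambda_1=\max\Big\{1,\ 3\sup_x\|v(x)\|,\ \sqrt{32C_1/\mu}\Big\}.
$$

**Lemma C.1 (Sampling error).** *Conditionally on the past, the gradient estimates in Steps 1 and 2, and the estimate $\ell_t/\lambda$ of $\nabla_x(\lambda^{-1}f+\tilde g)$, have mean squared error at most $C\mathcal E$.*

*Proof.* The scores, the payoffs $\hat r_n$ and the reward gradients are bounded by Assumption 1. In either sum in (3), the terms with a given $n$ therefore have total norm at most $C(n+1)\gamma^n$. So each sum is bounded by $C$ and lies within $CH\gamma^H$ of its version with $H=\infty$.

The infinite sums are unbiased. For $x$, this holds because the law of a trajectory does not depend on $x$. For $\phi$, in the MDP (B.2) we have

$$
\mathbb E\Big[\sum_{n\ge i}\gamma^{n-i}\hat r_n\,\Big|\,s_i,a_i\Big]=A(s_i,a_i)+V(s_i).
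$$

The $(s,a)$ coordinate of the infinite sum thus has mean

$$
d(s)\sum_{a'}\pi(a'|s)\big(\mathbf 1_{a'=a}-\pi(a|s)\big)\big(A(s,a')+V(s)\big)=d(s)\,\pi(a|s)\,A(s,a),
$$

which is the derivative in Lemma B.1(1). The case of $\psi$ is symmetric.

Each estimate of a gradient of $J$ therefore has squared bias at most $C\gamma^{2H}H^2$ and variance at most $C/B_J$. The estimate of $\lambda^{-1}\nabla f$ has mean squared error at most $\sigma_f^2/(\lambda^2B)$. ∎

For the inner loop at $x=x_t$, define the bounded nonnegative functions

$$
p(\theta)=g\big(x,\theta-v(x)/\lambda\big),\qquad W(\theta,\tilde\theta)=p(\theta)+D(x,\theta,\tilde\theta).
$$

Let $W_k$ be the value of $W$ after $k$ inner iterations.

**Lemma C.2 (Inner loop).** *If (7) holds and $\lambda\ge\lambda_1$, then $\mathbb EW_K\le C(\lambda^{-4}+\mathcal E)$ for every $t$.*

*Proof.* Suppress $x$, and consider one iteration $(\theta,\tilde\theta)\to(\theta^+,\tilde\theta^+)$. Let $\zeta$ and $\xi$ be the gradient-estimation errors in Steps 1 and 2. By (7), we have $\eta_\phi,\eta_\psi,\mu\eta\le1$ and $\eta_\theta\le\min\{\eta,1/(3L)\}$.

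Step 1 is an inexact gradient step on each bracket of (2). By (A.1) and Lemma B.1(2),

$$
D':=D(\theta,\tilde\theta^+)\le(1-\mu\eta)\,D(\theta,\tilde\theta)+\tfrac12\|\zeta\|^2. \tag{C.1}
$$

Write $p=p(\theta)$ and $q=\nabla_\theta D(\theta,\tilde\theta^+)$. Since $\tilde g=g-D$, the $\theta$-component of (6) shows that Step 2 uses the direction $\nabla p-q+e$, where $e=\xi+w_\theta/\lambda$. Its three terms satisfy

$$
\|\nabla p\|^2\ge\tfrac\mu2\,p,\qquad
\|q\|^2\le4LD',\qquad
\|e\|^2\le\tfrac\mu{16}\,p+2C_1\lambda^{-4}+2\|\xi\|^2 .
$$

The first bound follows from (4) at $\bar\theta$. The second is (A.2) for the nonnegative $2L$-smooth function $D(\cdot,\tilde\theta^+)$. The third follows from (6) and $\lambda^2\ge32C_1/\mu$.

The function $W(\cdot,\tilde\theta^+)$ is $3L$-smooth and has gradient $\nabla p+q$ at $\theta$. So (A.1) gives

$$
\begin{aligned}
W(\theta^+,\tilde\theta^+)
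&\le p+D'-\tfrac{\eta_\theta}2\|\nabla p+q\|^2+\tfrac{\eta_\theta}2\|e-2q\|^2\\
&\le p+D'-\tfrac{\eta_\theta}4\|\nabla p\|^2+\tfrac92\eta_\theta\|q\|^2+\eta_\theta\|e\|^2\\
&\le\big(1-\tfrac{\mu\eta_\theta}{16}\big)p+(1+18L\eta_\theta)D'+C(\lambda^{-4}+\|\xi\|^2).
\end{aligned}
$$

The middle line uses $\|\nabla p+q\|^2\ge\frac12\|\nabla p\|^2-\|q\|^2$ and $\|e-2q\|^2\le2\|e\|^2+8\|q\|^2$.

Put $\alpha=\mu\eta_\theta/16$. By (7),

$$
(1+18L\eta_\theta)(1-\mu\eta)\le1-\mu\eta/2\le1-\alpha .
$$

Inserting (C.1) and applying Lemma C.1 gives $\mathbb EW_{k+1}\le(1-\alpha)\,\mathbb EW_k+C(\lambda^{-4}+\mathcal E)$. Since $W_0\le C$,

$$
\mathbb EW_K\le C\exp(-\alpha K)+C\alpha^{-1}(\lambda^{-4}+\mathcal E).
$$

Finally, $\exp(-\alpha K)\le\lambda^{-4}$ by (7). ∎

**Proof of Theorem 1.** Let $G_t=\nabla_x(f+\lambda\tilde g)(x_t,\theta,\tilde\theta)$, evaluated at the end of the $t$-th inner loop. Suppose first that $\lambda\ge\lambda_1$. The $x$-component of (6) reads

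$$
G_t-\nabla F(x_t)=\lambda(\nabla_xg)(x_t,\bar\theta)-\lambda\nabla_xD(x_t,\theta,\tilde\theta)+w_x .
$$

With their other arguments held fixed, $g$ and $D$ are nonnegative and $C$-smooth in $x$. By (A.2), (6) and Lemma C.2,

$$
\mathbb E\|G_t-\nabla F(x_t)\|^2\le C(\lambda^2\,\mathbb EW_K+\lambda^{-2})\le C(\lambda^{-2}+\lambda^2\mathcal E).
$$

If $\lambda<\lambda_1$, the final bound holds as well, because $G_t$ and $\nabla F$ are then bounded and $\lambda^{-2}>\lambda_1^{-2}$. In both cases Lemma C.1 yields

$$
\mathbb E\|\ell_t-\nabla F(x_t)\|^2\le C(\lambda^{-2}+\lambda^2\mathcal E).
$$

Applying (A.1) to $F$ now gives

$$
\mathbb E\|\nabla F(x_t)\|^2\le\frac2{\eta_x}\,\mathbb E[F(x_t)-F(x_{t+1})]+C(\lambda^{-2}+\lambda^2\mathcal E).
$$

Average over $t=0,\dots,T-1$ and substitute the definition of $\mathcal E$. ∎
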